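# THE OPTIMAL RESIDUAL FOR MINIMIZATION AND SPLIT NULL POINT PROBLEMS UNDER PRESCRIBED TOLERANCES IN THE LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization and split null point problems in infinite-dimensional Hilbert spaces when the linear operator $A$ and its adjoint can be applied only approximately. A deterministic method is given $m$ products with relative errors at most $\tau_1\le\dots\le\tau_m$, to be used in an order fixed in advance. The errors are otherwise arbitrary. Operations not involving $A$, including projections onto the two solution sets, are exact and are not counted. For problems with a solution of norm at most one, and operators with singular values at most $\sigma_1\ge\sigma_2\ge\cdots$, we prove that the best worst-case residual is
$$\sum_{t\ge1}\frac{\min\{\tau_t,\sigma_t\}}{t^2}\qquad(\tau_t=\infty\text{ for }t>m),$$
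up to absolute constants in front of the sum and in the index of $\sigma$. The upper bound is attained by a multiscale inertial algorithm, which converges strongly when restarted with an anchor. In particular, if a product with tolerance $\tau$ costs $\tau^{-\kappa}$ with $\kappa>1$, then the products needed to reach residual $\varepsilon$ cost, up to a constant, no more than one product with tolerance $\varepsilon$.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65J20, 65K10, 90C60.

*Key words and phrases.* Split null point problem, inexact operator, inertial method, oracle complexity, strong convergence.

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Let $g$ be a proper, convex, lower semicontinuous function on $\mathcal H_1$, and let $B_i$ be a maximal monotone operator on $\mathcal H_i$ for $i=1,2$. We look for a point of
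$$\Theta=\{x\in C:Ax\in Q\},\qquad C=\operatorname{argmin}g\cap B_1^{-1}0,\quad Q=B_2^{-1}0. \tag{1.1}$$
This combines convex minimization with the split null point problem of Byrne et al. [4]. The sets $C$ and $Q$ are closed and convex, and every nonempty pair of such sets arises in this way. Thus (1.1) also describes the split feasibility problem [3, 5]. The *residual* of $x\in C$ is $\operatorname{dist}(Ax,Q)$.

In 2025, Tiammee and Tiammee [21] proposed the following inertial version of Halpern's iteration [8] for (1.1):
$$\begin{cases}z_n=\operatorname{prox}_{\eta_ng}\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)J^{B_1}_{\lambda_n}\big(z_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Az_n\big).\end{cases}\tag{1.2}$$
The anchor $u$ is intended to give strong convergence, and the inertial term to save work. No bound on the work is given.

In infinite dimensions, the work depends on more than the number of iterations. Products with $A$ and $A^*$ must be discretized, and their price grows with their accuracy. We therefore ask how many products are needed and how accurate each must be.

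With exact products, accelerated gradient methods [2] give residual $O(1/m)$. This is optimal when only $\|A\|$ is bounded [15, 16]. Spectral decay allows better bounds; see Liu et al. [13] for quadratic minimization, and Karmarkar, O'Carroll and Sidford [9, 10] for related bounds in matrix games.

With inexact products, the usual analyses require small errors in all iterations, because the errors accumulate [7, 17, 18]. Van Dessel and Glineur [23] optimize tolerances within bounds of this kind. Tolerances can be relaxed in Krylov methods for linear systems [19, 22], and multilevel savings are known for linearly convergent iterations [24].

The closest upper bounds known to us are sliding methods [12], especially the recursive method of Kovalev and Borodich [11]. It evaluates the summands of a monotone operator at different frequencies, and so it can exploit a fixed hierarchy of discretizations. It requires exact values of fixed monotone summands, and its constants grow exponentially with the number of levels.

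In this article we allow errors that are nonlinear, change from call to call, and destroy the adjoint relation between $A$ and $A^*$. We count only products with $A$ and $A^*$. For deterministic methods that use their tolerances in an order fixed in advance, Theorem 3.6 shows that the optimal residual $E(\tau,\sigma)$ of Definition 2.4 satisfies
$$\frac1{24}\sum_{t\ge1}\frac{\min\{\tau_t,\sigma_{t+1}\}}{t^2}\le E(\tau,\sigma)\le2^{22}\sum_{t\ge1}\frac{\min\{\tau_t,\sigma_{\lceil t/2^{14}\rceil}\}}{t^2}. \tag{1.3}$$
The lower bound assumes infinite-dimensional spaces. Thus the $t$-th smallest tolerance enters with weight $t^{-2}$. We are not aware of earlier matching bounds for general tolerance lists, even for the equation $Ax=b$.

Several ingredients are borrowed. The basic step is related to forward-reflected-backward splitting [14]. Block averages serve as proximal centres in Zhang and Jaillet [25]. Making errors appear as time differences is the principle of sigma-delta quantization [6]. Learning a low-rank model from failed steps comes from [9], and the resisting oracle comes from [15]. The new ingredients are a decomposition of the inertial point over dyadic time scales and a hard instance that exploits all error scales at once.

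Section 2 describes the model. Section 3 contains the algorithm, its strong convergence, the proof of (1.3), and consequences. Section 4 gives two examples.

## 2. Preliminaries

We write $P_C$ and $N_C$ for the metric projection and the normal cone of a nonempty closed convex set $C$. Both $N_C$ and $N_C^{-1}$ are maximal monotone.

The singular values of a bounded operator $T$ are
$$s_j(T)=\inf\{\|T-F\|:\operatorname{rank}F<j\}.$$
Compactness is not assumed. We have $s_j(XTY)\le\|X\|s_j(T)\|Y\|$. For a $q\times q$ matrix $X$ and $d\ge0$,
$$\operatorname{tr}X\le\sum_js_j(X)\le\sqrt d\,\|X\|_{HS}+q\,s_{d+1}(X), \tag{2.1}$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

An operator $T$ is *skew* if $T^*=-T$. Put $(a\wedge b)x=\langle b,x\rangle a-\langle a,x\rangle b$. This operator is skew, and $\|a\wedge b\|\le\|a\|\|b\|$. For skew $F$ of finite rank,
$$\|a\wedge b\|_{HS}^2\le2\|a\|^2\|b\|^2,\qquad\langle F,a\wedge b\rangle_{HS}=2\langle a,Fb\rangle. \tag{2.2}$$
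For a finite-dimensional subspace $V$, put $T_V=T-P_{V^\perp}TP_{V^\perp}$. This operator has finite rank. On Hilbert–Schmidt operators, $T\mapsto T_V$ is an orthogonal projection.

**Lemma 2.1** ([1])**.** *Let $\mathcal B$ be maximal monotone, $M$ bounded and skew, and $\mu>0$. For every $y$, the inclusion $y\in\mathcal Bz+Mz+\mu z$ has exactly one solution.*

**Lemma 2.2** ([20])**.** *Let $f_1,\dots,f_q$ be continuous concave functions on the probability simplex of $\mathbb R^q$. If $\sum_i\lambda_if_i(\lambda)\ge\Phi$ for every $\lambda$, then some $\lambda$ satisfies $f_i(\lambda)\ge\Phi$ for all $i$.*

Lemma 2.2 is the minimax theorem applied to $(\lambda,\lambda')\mapsto\sum_i\lambda_i'f_i(\lambda)$.

**Definition 2.3.** A *product with $A$ of tolerance $\tau\ge0$* takes a vector $x$ and returns some $y$ with $\|y-Ax\|\le\tau\|x\|$. Nothing else is assumed about $y$. Products with other operators are defined in the same way.

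**Definition 2.4.** Let $\sigma_1\ge\sigma_2\ge\dots\ge0$. The class $\mathcal P(\sigma)$ consists of the problems (1.1) for which $s_j(A)\le\sigma_j$ for all $j$ and $\Theta$ contains a point of norm at most one.

Let $0\le\tau_1\le\dots\le\tau_m$, and put $\tau_t=\infty$ for $t>m$. A *method for the list $\tau$* is a deterministic rule with the following properties.

- It knows $\sigma$, $C$ and $Q$, and learns about $A$ only through $m$ products with $A$ or $A^*$.
- These products have tolerances $\tau_1,\dots,\tau_m$, in some order that is the same for all problems.
- The submitted vectors, the choices between $A$ and $A^*$, and the output $\hat x\in C$ may depend arbitrarily on earlier answers.

The *worst-case residual* of a method is the supremum of $\operatorname{dist}(A\hat x,Q)$ over $\mathcal P(\sigma)$ and over all admissible answers. Its infimum over all methods is $E(\tau,\sigma)$.

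## 3. Main results

We use the following notation.

- $\mathcal K=\mathcal H_1\times\mathcal H_2$.
- $S:\mathcal K\to\mathcal K$ is the skew operator $S(x,w)=(A^*w,-Ax)$.
- $\mathcal B$ is a maximal monotone operator on $\mathcal K$.

One product with $A$ and one with $A^*$, both of tolerance $\delta$, give a product with $S$ of tolerance $\delta$. Also, $s_{2j-1}(S)\le s_j(A)$.

We first describe a test which either confirms a finite-rank model of $S$ on a given vector or improves the model. It keeps a finite-dimensional subspace $V$ and a skew operator $M=M_V$ between calls. Initially $V=\{0\}$ and $M=0$. All its products have tolerance $\delta>0$.

To *probe* a unit vector $v\perp V$, compute a product $y\approx Sv$ and let $r$ be the projection of $y$ onto $(V+\mathbb Rv)^\perp$. To *store* a probed vector, replace $V$ by $V+\mathbb Rv$ and $M$ by $M+r\wedge v$.

**Test of a vector $z$.** Accept if $z=0$. Otherwise normalize $z$ and proceed as follows.

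1. If $z\notin V$, probe $v=P_{V^\perp}z/\|P_{V^\perp}z\|$. If this gives $\|r\|>4\delta$, do the following and skip Step 2:
   - store $v$;
   - while the latest $r$ satisfies $\|r\|>4\delta$, probe $r/\|r\|$ and store it;
   - reject.
2. Compute a product $y\approx Sz$ and put $r=y-Mz$. Accept if $\|r\|\le7\delta$. Otherwise add $\delta\,((r/\|r\|)\wedge z)_V$ to $M$ and reject.

**Lemma 3.1.** *An accepted test uses at most two products with $S$, leaves $M$ unchanged, and guarantees $\|Sz-Mz\|\le8\delta\|z\|$. If $s_{d+1}(S)\le\delta$, then in any sequence of tests the rejected ones use at most $288d$ products with $S$ in total.*

*Proof.* The first assertion is immediate.

Let $v_1,v_2,\dots$ be the stored vectors, which are orthonormal. Let $r_j$ and $e_j$ be the projected answer and the error when $v_j$ is probed. Then $\|e_j\|\le\delta$ and
$$\langle v_i,Sv_j\rangle=\langle v_i,r_j-e_j\rangle\qquad(i>j). \tag{3.1}$$
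Call $j$ *large* if $\|r_j\|>4\delta$. In this case $v_{j+1}=r_j/\|r_j\|$.

Take a set $J$ of $q$ large indices that are congruent modulo 3, and define
$$X_{ij}=\langle v_{i+1},Sv_j\rangle/\|r_i\|\qquad(i,j\in J).$$
By (3.1), the diagonal entries lie in $[3/4,5/4]$. For $i>j$ the numerator is $-\langle v_{i+1},e_j\rangle$. Hence, in each column, the squares below the diagonal sum to at most $1/16$.

For $i<j$, skewness shows that the numerator is $-\langle v_j,r_{i+1}-e_{i+1}\rangle$. Either $\|r_{i+1}\|\le4\delta$, or $r_{i+1}$ is parallel to $v_{i+2}$ and so orthogonal to all these $v_j$. Hence, in each row, the squares above the diagonal sum to at most $25/16$.

It follows that $\|X\|_{HS}^2\le4q$. Moreover, $s_{d+1}(X)\le s_{d+1}(S)/(4\delta)\le1/4$. By (2.1),
$$3q/4\le2\sqrt{dq}+q/4,$$
so $q\le16d$. There are therefore at most $48d$ large indices. Each rejection in Step 1 stores at least one vector with a large index and exactly one other vector. Thus at most $96d$ vectors are stored, and these rejections use at most $96d$ products.

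Now consider $\Psi=\|S_V-M\|_{HS}^2$, which is initially zero. Storing $v$ adds $a\wedge v$ to $S_V$, where $a$ is the projection of $Sv$ onto $(V+\mathbb Rv)^\perp$. The change $(a-r)\wedge v$ of $S_V-M$ acts within the old $V^\perp$. It is therefore orthogonal to the old $S_V-M$, and $\Psi$ increases by at most $2\delta^2$.

If Step 2 is reached, then $\|P_{V^\perp}SP_{V^\perp}z\|\le5\delta$, because $\langle v,Sv\rangle=0$. Hence $\|r-(S_V-M)z\|\le6\delta$. On rejection we get
$$\langle r/\|r\|,(S_V-M)z\rangle>\delta.$$
By (2.2), the update lowers $\Psi$ by at least $4\delta^2-2\delta^2=2\delta^2$. So there are at most $96d$ rejections in Step 2, each using at most two products. □

We now define the algorithm. Let $p\ge1$ and $n=2^p$. For $0\le\ell\le p$, divide $\{1,\dots,n\}$ into $2^\ell$ consecutive *blocks of level $\ell$*, each of length $\nu_\ell=2^{p-\ell}$. Let $z_j^\ell$ be the mean of the iterates $z_t$ over block $j$. Iterates and means with nonpositive index are zero. Define
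$$d_j^\ell=z_j^\ell-z_{j-1}^\ell,\qquad y_j^\ell=z_{j-2}^\ell+2d_{j-2}^\ell,\qquad U_j^\ell=\sum_{i=1}^j\big(y_i^\ell-y_{\lceil i/2\rceil}^{\ell-1}\big), \tag{3.2}$$
the last for $\ell\ge1$.

The point $y_j^\ell$ is an inertial prediction of $z_j^\ell$. The vector $U_j^\ell$ is the accumulated disagreement between the predictions on two adjacent levels. It depends only on the blocks of level $\ell$ up to $j-2$, and $U_0^\ell=U_1^\ell=0$.

**Algorithm 1** (Multiscale inertial method)

1. **Initialize:** Choose $\delta_1,\dots,\delta_p>0$. Put $\mu_\ell=68\delta_\ell$, $Y_0^\ell=Y_1^\ell=0$ and $m_0=0$. Start the test with tolerance $\delta_p$.
2. **For** $t=1,\dots,n$, put $j_\ell=\lceil t/\nu_\ell\rceil$ and perform Steps 3–5.
3. **Products:** For $j\ge2$, let $Y_j^\ell\approx SU_j^\ell$ be a product of tolerance $\delta_\ell$, computed once before block $j$ of level $\ell$ begins.
4. **Trial point:** With $D(z)=z+z_{t-1}-2z_{t-2}$, solve
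$$0\in\mathcal Bz+MD(z)-m_{t-1}+\sum_{\ell=1}^p\Big[Y_{j_\ell}^\ell-Y_{j_\ell-1}^\ell+\mu_\ell\big(z-z_{j_\ell-1}^\ell\big)\Big]. \tag{3.3}$$
5. **Test** $D(z)$. If it is rejected, return to Step 4. Otherwise put $z_t=z$ and $m_t=MD(z)$.

By Lemma 2.1, (3.3) has a unique solution. Solving it requires no product with $A$ or $A^*$. We assign the products $Y_j^\ell$ to level $\ell$ and the test products to level $p$. Put
$$\Lambda=34\sum_{\ell=1}^p2^{-\ell}\delta_\ell. \tag{3.4}$$

**Lemma 3.2.** *Suppose that $s_n(A)\le\delta_p$. Then Algorithm 1 terminates, and the following hold.*

(i) *Its products fit into a timetable depending only on $p$. For each $\ell$, the timetable contains at most $3600\cdot2^\ell$ products with $A$ or $A^*$ on levels $1,\dots,\ell$.*

(ii) *There are $b_t\in\mathcal Bz_t$ such that*
$$\frac1n\sum_{t=1}^n\langle b_t+Sz_t,z_t-z\rangle\le\Lambda\|z\|^2\qquad\text{for all }z\in\mathcal K. \tag{3.5}$$

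*Proof.* (i) Use $600n$ rounds. Each round contains one test product with $S$. It is followed by one product with $S$ of level $\ell$ for every $\ell$ such that $\nu_\ell$ divides the number of the round. Every test occupies at least one round, and unused products are applied to zero. Lemma 3.1 with $d=2n-2$ shows that $2n+288d\le600n$ rounds suffice for all tests.

Block $j-1$ of level $\ell$ occupies at least $\nu_\ell$ consecutive rounds, so one of them offers a product of level $\ell$. The vector $U_j^\ell$ is known before these rounds, and $Y_j^\ell$ is needed only after them. Thus the timetable is adequate. On levels $1,\dots,\ell$ it contains at most $600(2^{\ell+1}+2^\ell)$ products with $S$.

(ii) Fix a level $\ell\ge1$ and omit its superscript. Put $D_j=d_j+2d_{j-1}$. From (3.2),
$$z_j-y_j=D_j-D_{j-1},\qquad2d_k^{\ell-1}=d_{2k}+2d_{2k-1}+d_{2k-2}. \tag{3.6}$$
Summing the first identity on levels $\ell$ and $\ell-1$ gives $U_{2k}=2D_k^{\ell-1}-D_{2k}$. Also, $U_{2k+1}=U_{2k}+y_{2k+1}-y_{k+1}^{\ell-1}$. Substitution yields
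$$\begin{aligned}U_{2k}&=3d_{2k-2}+4d_{2k-3}+2d_{2k-4},\\ U_{2k+1}&=3d_{2k-1}+\tfrac52d_{2k-2}+2d_{2k-3}+d_{2k-4}.\end{aligned}$$
In both cases $\|U_j\|\le3\|d_{j-2}\|+4\|d_{j-3}\|+2\|d_{j-4}\|+\|d_{j-5}\|$. Consequently,
$$\sum_j\|U_j\|^2\le100\sum_j\|d_j\|^2,\qquad\sum_j\|D_j\|^2\le9\sum_j\|d_j\|^2. \tag{3.7}$$

Define $e_j^\ell=Y_j^\ell-SU_j^\ell$ for $\ell<p$, and
$$e_t^p=Y_t^p-SU_t^p+m_t-SD_t^p.$$
Then $e_0^\ell=0$. The vector accepted at step $t$ is $D_t^p$, so $\|m_t-SD_t^p\|\le8\delta_p\|D_t^p\|$. By (3.7), on every level,
$$\Big(\sum_j\|e_j^\ell\|^2\Big)^{1/2}\le34\delta_\ell\Big(\sum_j\|d_j^\ell\|^2\Big)^{1/2}. \tag{3.8}$$

Since $y_1^0=0$, the sum $\sum_\ell(U_{j_\ell}^\ell-U_{j_\ell-1}^\ell)$ telescopes to $y_t^p$. By (3.6), $y_t^p+D_t^p-D_{t-1}^p=z_t$. Hence (3.3) provides $b_t\in\mathcal Bz_t$ with
$$b_t+Sz_t+\sum_{\ell=1}^p\Big[e_{j_\ell}^\ell-e_{j_\ell-1}^\ell+\mu_\ell\big(z_t-z_{j_\ell-1}^\ell\big)\Big]=0. \tag{3.9}$$

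Take the inner product of the $\ell$-th bracket with $z_t-z$, sum over $t$, and call the result $T_\ell$. Within each block the summand is a convex function of $z_t$. Put $q=2^\ell$ and
$$\Delta^2=\|z_q^\ell-z\|^2+\sum_{j=1}^q\|d_j^\ell\|^2.$$
Jensen's inequality and summation by parts give
$$\begin{aligned}\frac{T_\ell}{\nu_\ell}&\ge\sum_{j=1}^q\langle e_j^\ell-e_{j-1}^\ell+\mu_\ell d_j^\ell,z_j^\ell-z\rangle\\&=\langle e_q^\ell,z_q^\ell-z\rangle-\sum_{j=1}^{q-1}\langle e_j^\ell,d_{j+1}^\ell\rangle+\frac{\mu_\ell}2\big(\Delta^2-\|z\|^2\big).\end{aligned}$$
By (3.8) and the Cauchy–Schwarz inequality, the first two terms together are at least $-34\delta_\ell\Delta^2$. Since $\mu_\ell=68\delta_\ell$, we obtain $T_\ell\ge-34\delta_\ell\nu_\ell\|z\|^2$. Summing over $\ell$ and using (3.9) proves (3.5). □

If $\|A\|\le\delta_p$, the bound supplied by the test already holds with $M=0$, and the tests may be omitted. Each step is then a single resolvent of $\mathcal B$, and only $O(p)$ vectors are stored.

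We next apply Algorithm 1 to (1.1), with $\Theta\ne\emptyset$. Fix an anchor $u\in\mathcal H_1$ and put $x_0=u$. At stage $k\ge1$, choose $p$ and $\delta_1,\dots,\delta_p$ with $s_{2^p}(A)\le\delta_p$, and let $\Lambda_k$ be given by (3.4). Compute a product $a_k\approx Ax_{k-1}$ of tolerance $\delta_1$, and put
$$\eta_k=\delta_1\|x_{k-1}\|,\qquad Q_k=\{y:\operatorname{dist}(y,Q)\le\eta_k\}.$$
Run Algorithm 1 with
$$\mathcal B(h,w)=\big(N_C(x_{k-1}+h)+2\Lambda_k(x_{k-1}+h-u)\big)\times\big(N_{Q_k}^{-1}w-a_k\big).$$
Writing $z_t=(h_t,w_t)$, define
$$x_k=x_{k-1}+\frac1n\sum_{t=1}^nh_t. \tag{3.10}$$

**Theorem 3.3.** *Let $\Theta\ne\emptyset$ and $x^*=P_\Theta u$. For all admissible errors and all $k\ge1$, the points (3.10) lie in $C$ and satisfy*
$$\operatorname{dist}(Ax_k,Q)\le5\Lambda_k\big(\|u-x^*\|+\|u\|\big). \tag{3.11}$$
*If $\Lambda_k\to0$, then $\{x_k\}$ converges strongly to $x^*$.*

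*Proof.* Put $\xi_t=x_{k-1}+h_t\in C$. The point $x_k$ is their mean, so $x_k\in C$. Write
$$b_t=\big(c_t+2\Lambda_k(\xi_t-u),\ q_t-a_k\big),$$
where $c_t\in N_C(\xi_t)$, $q_t\in Q_k$ and $w_t\in N_{Q_k}(q_t)$. The point $q^*=a_k+A(x^*-x_{k-1})$ lies in $Q_k$. For $z=(x^*-x_{k-1},w)$ we have
$$\begin{aligned}\langle b_t+Sz_t,z_t-z\rangle={}&\langle c_t,\xi_t-x^*\rangle+\langle w_t,q_t-q^*\rangle\\&+2\Lambda_k\langle\xi_t-u,\xi_t-x^*\rangle+\langle a_k+Ah_t-q_t,w\rangle.\end{aligned}$$
The first two terms are nonnegative, and the third is convex in $\xi_t$. Let $r_k$ be the mean of $a_k+Ah_t-q_t$. Using (3.5) with $w=r_k/(2\Lambda_k)$, we get
$$2\|x_k-x^*\|^2+\frac{\|r_k\|^2}{4\Lambda_k^2}\le\|x_{k-1}-x^*\|^2+2\langle u-x^*,x_k-x^*\rangle. \tag{3.12}$$

Let $R=\|u-x^*\|$. Induction in (3.12) gives $\|x_k-x^*\|\le2R$. Since $2Rs-2s^2\le R^2/2$ for all $s$, it also gives $\|r_k\|^2\le18\Lambda_k^2R^2$. Moreover,
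$$\operatorname{dist}(Ax_k,Q)\le\|r_k\|+2\eta_k,\qquad\eta_k\le\frac{\Lambda_k}{17}(\|u\|+3R).$$
These estimates imply (3.11).

If $\Lambda_k\to0$, every weak cluster point of $\{x_k\}$ lies in $\Theta$, by (3.11) and weak lower semicontinuity of the residual. Since $x^*=P_\Theta u$, it follows that $\limsup_k\langle u-x^*,x_k-x^*\rangle\le0$. Now (3.12) yields
$$2\limsup_k\|x_k-x^*\|^2\le\limsup_k\|x_k-x^*\|^2<\infty.$$
Hence $x_k\to x^*$. □

We turn to the lower bound. The classical hard matrices couple only neighbouring coordinates, so that each product reveals one new coordinate. We add long-range couplings on every scale, each too weak to be detected by the products that it spans.

**Lemma 3.4.** *Let $L>0$ and $k\ge0$, and let $\rho_1,\dots,\rho_k\in[0,L)$ be given in any order. Put*
$$n(\vartheta)=\#\{i:\rho_i\le\vartheta\},\qquad\Phi=\frac14\int_0^L\frac{d\vartheta}{1+n(\vartheta)}.$$
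*There are a matrix $G$ and a unit vector $\zeta$, indexed by $0,\dots,k+1$, such that:*

(i) *$\|G\|\le L$;*

(ii) *for $1\le i\le k$, the submatrices of $G$ and $G^T$ with rows $>i$ and columns $<i$ have norm at most $\rho_i$;*

(iii) *$\zeta_0,\zeta_{k+1}>0$, and, with $\mathbf e_i$ the coordinate vectors,*
$$G\zeta=\frac{\Phi}{3\zeta_0}\mathbf e_0,\qquad G^T\zeta=\frac{\Phi}{3\zeta_{k+1}}\mathbf e_{k+1}.$$

*Proof.* For a probability vector $\lambda\in\mathbb R^{k+1}$, put $a_0=0$ and
$$a_i=\lambda_1+\dots+\lambda_i,\qquad c_i=\tfrac12(a_{i-1}+a_i)\qquad(1\le i\le k+1).$$
For $s\in[0,1]$ and $\vartheta\in[0,L]$, define
$$\Gamma_\vartheta=\{0,1\}\cup\{a_i:\rho_i\le\vartheta\},\qquad F_\vartheta(s)=\int_0^\vartheta\operatorname{dist}(s,\Gamma_\omega)\,d\omega.$$
The function $F_\vartheta$ is $\vartheta$-Lipschitz.

Each $|c_i-a_j|$ is linear in $\lambda$ on the simplex. Thus $\operatorname{dist}(c_i,\Gamma_\vartheta)$ is a minimum of linear functions, and $F_L(c_i)$ is continuous and concave in $\lambda$. Furthermore, $s\mapsto\operatorname{dist}(s,\Gamma_\vartheta)$ is concave on each $[a_{i-1},a_i]$. Therefore
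$$\sum_i\lambda_i\operatorname{dist}(c_i,\Gamma_\vartheta)\ge\int_0^1\operatorname{dist}(s,\Gamma_\vartheta)\,ds=\frac14\sum_I|I|^2\ge\frac1{4(1+n(\vartheta))},$$
where $I$ runs over the components of $[0,1]\setminus\Gamma_\vartheta$. Integrate over $\vartheta$ and apply Lemma 2.2. This gives a vector $\lambda$, which we now fix, such that
$$F_L(c_i)\ge\Phi\qquad(1\le i\le k+1). \tag{3.13}$$

For $j\ge0$, put $\vartheta_j=2^{-j}L$ and
$$\phi_j=\min\{F_{\vartheta_j},\Phi\}-\min\{F_{\vartheta_{j+1}},\Phi\}.$$
This function is $\frac32\vartheta_j$-Lipschitz and vanishes on $\Gamma_{\vartheta_{j+1}}$. On $L^2(0,1)$ define
$$T_j=\sum_I\frac1{|I|}(\phi_j'\mathbf 1_I)\wedge\mathbf 1_I,$$
where $I$ runs over the components of $[0,1]\setminus\Gamma_{\vartheta_{j+1}}$. The operator $T_j$ is skew and block diagonal, and $\|T_j\|\le\frac32\vartheta_j$. Since $\int_I\phi_j'=0$, we have $T_j\mathbf 1=\phi_j'$.

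Hence $T=\sum_jT_j$ is skew, $\|T\|\le3L$, and
$$T\mathbf 1=\phi',\qquad\text{where }\phi=\min\{F_L,\Phi\}.$$
The function $\phi$ vanishes at $0$ and $1$. By (3.13), it equals $\Phi$ at $c_1,\dots,c_{k+1}$.

Put $c_0=0$, $c_{k+2}=1$ and $\zeta_i=(c_{i+1}-c_i)^{1/2}$. Then $\|\zeta\|=1$. Since $\phi$ is $L$-Lipschitz, both $\zeta_0^2$ and $\zeta_{k+1}^2$ are at least $\Phi/L$. Let $\chi_i=\mathbf 1_{[c_i,c_{i+1}]}/\zeta_i$, with $\chi_i=0$ if $\zeta_i=0$. The matrix $H_{il}=\langle\chi_i,T\chi_l\rangle$ is skew and has norm at most $3L$. As $\sum_l\zeta_l\chi_l=\mathbf 1$,
$$H\zeta=\frac\Phi{\zeta_0}\mathbf e_0-\frac\Phi{\zeta_{k+1}}\mathbf e_{k+1}.$$
Thus (i) and (iii) hold for
$$G=\frac16\Big(H+\frac\Phi{\zeta_0^2}\mathbf e_0\mathbf e_0^T+\frac\Phi{\zeta_{k+1}^2}\mathbf e_{k+1}\mathbf e_{k+1}^T\Big).$$

Finally, $\chi_l$ is supported to the left of $a_i$ when $l<i$, and to its right when $l>i$. If $\rho_i\le\vartheta_{j+1}$, then $a_i\in\Gamma_{\vartheta_{j+1}}$, so $T_j$ does not couple the two sides. The norms of the remaining $T_j$ sum to at most
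$$\sum_{\vartheta_j<2\rho_i}\tfrac32\vartheta_j\le6\rho_i.$$
This proves (ii). □

**Lemma 3.5.** *Let $\mathcal H_1$ and $\mathcal H_2$ be infinite-dimensional. Suppose that exactly $k$ entries of the list $\tau$ are smaller than $L$, where $0<L\le\sigma_{k+2}$. Then*
$$E(\tau,\sigma)\ge\frac1{12}\sum_{t\ge1}\frac{\min\{\tau_t,L\}}{t(t+1)}. \tag{3.14}$$
*The bound holds already for problems with $C=\mathcal H_1$ and $Q$ a single point.*

*Proof.* Fix a method. Let $\rho_1,\dots,\rho_k$ be its tolerances below $L$, in the order of use, and take $G$ and $\zeta$ from Lemma 3.4. Choose unit vectors $v_0\in\mathcal H_1$ and $u_0\in\mathcal H_2$. Put $C=\mathcal H_1$ and $Q=\{b\}$, where $b=\Phi u_0/(3\zeta_0)$.

Answer every request of tolerance at least $L$ by zero. At the $i$-th remaining request, extend both orthonormal systems by vectors $v_i$ and $u_i$ orthogonal to all vectors submitted so far in the respective spaces, including the current one. Answer a request for $Ax$ by
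$$\sum_{j\le i,\ l<i}G_{jl}\langle v_l,x\rangle u_j.$$
Answer a request for $A^*w$ in the same way, using $G^T$ and exchanging the two systems. After the output $\hat x$, choose $v_{k+1}$ and $u_{k+1}$ likewise, with $v_{k+1}\perp\hat x$. Define
$$A=\sum_{j,l}G_{jl}\langle v_l,\cdot\rangle u_j.$$

All answers are admissible for this $A$, by (i) and (ii). Also $\|A\|\le L\le\sigma_{k+2}$ and $\operatorname{rank}A\le k+2$, so $s_j(A)\le\sigma_j$ for all $j$. By (iii), the unit vector $\sum_l\zeta_lv_l$ solves $Ax=b$. Thus the problem belongs to $\mathcal P(\sigma)$.

The unit vector $w=\sum_j\zeta_ju_j$ satisfies $A^*w\in\mathbb Rv_{k+1}$. Hence
$$\|A\hat x-b\|\ge\langle w,b-A\hat x\rangle=\langle w,b\rangle=\Phi/3.$$
For $\vartheta<L$ we have
$$\frac1{1+n(\vartheta)}=\sum_{t:\,\tau_t>\vartheta}\frac1{t(t+1)}.$$
Integration shows that $\Phi/3$ is the right side of (3.14). □

**Theorem 3.6.** *Let $\mathcal H_1$ and $\mathcal H_2$ be infinite-dimensional. For every $\sigma$ and every list $\tau$ as in Definition 2.4,*
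$$\frac1{24}\sum_{t\ge1}\frac{\min\{\tau_t,\sigma_{t+1}\}}{t^2}\le E(\tau,\sigma)\le2^{22}\sum_{t\ge1}\frac{\min\{\tau_t,\sigma_{\lceil t/2^{14}\rceil}\}}{t^2}.$$
*The upper bound holds in all dimensions.*

*Proof.* Let $L=\max_t\min\{\tau_t,\sigma_{t+1}\}$, attained at $t_0$. For the lower bound we may assume $L>0$. The number $k$ of entries below $L$ is at most $t_0-1$, so $L\le\sigma_{t_0+1}\le\sigma_{k+2}$. Now apply Lemma 3.5, using $\min\{\tau_t,L\}\ge\min\{\tau_t,\sigma_{t+1}\}$ and $t(t+1)\le2t^2$.

Let $\Sigma$ be the sum in the upper bound. Let $p\ge0$ be the least integer with $\tau_{2^{p+13}}\ge\sigma_{2^p}$. Then
$$\tau_{2^{\ell+12}}<\sigma_{2^{\ell-1}}\qquad(1\le\ell\le p).$$
For $\ell\ge1$ and $2^{\ell+12}\le t<2^{\ell+13}$, we have $\sigma_{\lceil t/2^{14}\rceil}\ge\sigma_{2^{\ell-1}}$. The sum of $t^{-2}$ over this range is at least $2^{-\ell-13}$. Using the ranges $\ell=1,\dots,p+1$, we get
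$$\sum_{\ell=1}^p2^{-\ell}\tau_{2^{\ell+12}}+2^{-p}\sigma_{2^p}\le2^{14}\Sigma. \tag{3.15}$$

**Case 1:** $p=0$. The point $P_C0$ is within distance one of a solution. Its residual is therefore at most $\sigma_1\le2^{14}\Sigma$.

**Case 2:** $p\ge1$. The list has at least $2^{p+12}$ entries. Put
$$\delta_\ell=\tau_{2^{\ell+12}}\quad(\ell<p),\qquad\delta_p=\max\{\tau_{2^{p+12}},\sigma_{2^p}\},$$
replacing zeros by arbitrarily small positive numbers. Assign the entries of the list, in increasing order, to the products of level 1, then level 2, and so on. By Lemma 3.2(i), every product of level $\ell$ receives a tolerance at most $\delta_\ell$, and the order of use is fixed in advance.

Perform one stage of (3.10) with $u=0$. Here $a_1=0$ needs no product. By (3.11) and (3.15), $E(\tau,\sigma)\le5\cdot34\cdot2^{14}\Sigma\le2^{22}\Sigma$. □

Suppose now that a product of tolerance $\tau$ costs $\tau^{-\kappa}$, where $\kappa>0$. Let $W(\varepsilon)$ be the infimum of the total cost over all lists with $E(\tau,\sigma)\le\varepsilon$. Put
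$$N(\varepsilon)=\min\{t\ge1:\sigma_t\le t\varepsilon\}.$$

**Corollary 3.7.** *Let the spaces be infinite-dimensional and $N=N(\varepsilon)\ge100$. Up to factors depending only on $\kappa$,*
$$W(\varepsilon)\asymp\begin{cases}\varepsilon^{-\kappa}N^{1-\kappa},&0<\kappa<1,\\ \varepsilon^{-1}(\log N)^2,&\kappa=1,\\ \varepsilon^{-\kappa},&\kappa>1.\end{cases}$$

*Proof.* Choose $p$ with $N\le2^p<2N$, and put $\beta=|1-\kappa|/(1+\kappa)$. Take $\delta_\ell=\varepsilon2^\ell\omega_\ell$, with $\omega_p=1$. For $\ell<p$, let $\omega_\ell$ be $2^{-\beta(p-\ell)}$, $1/p$ or $2^{-\beta\ell}$ in the three respective cases. Then $\delta_p\ge\sigma_{2^p}$ and $\Lambda=O(\varepsilon)$. By Lemma 3.2(i), the cost is
$$O\Big(\varepsilon^{-\kappa}\sum_\ell2^{(1-\kappa)\ell}\omega_\ell^{-\kappa}\Big),$$
which has the stated order. Theorem 3.3 gives residual $O(\varepsilon)$. The constant is removed by rescaling $\varepsilon$, since $N(\varepsilon)\le N(\varepsilon/c)\le cN(\varepsilon)$ for integers $c\ge1$.

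Conversely, suppose $E(\tau,\sigma)\le\varepsilon$, and put $k=\lfloor N/100\rfloor$. For $t<2k$ we have $\sigma_{t+1}\ge\sigma_{N-1}>(N-1)\varepsilon$. If $\tau_k\ge(N-1)\varepsilon$, the terms $k\le t<2k$ in Theorem 3.6 give
$$24\varepsilon\ge(N-1)\varepsilon/(2k),$$
which is false. Hence $\tau_t<\sigma_{t+1}$ for $t\le k$, and $\sum_{t\le k}\tau_t/t^2\le24\varepsilon$. Hölder's inequality yields
$$\sum_{t\le k}\tau_t^{-\kappa}\ge(24\varepsilon)^{-\kappa}\Big(\sum_{t\le k}t^{-2\kappa/(1+\kappa)}\Big)^{1+\kappa}.$$
The three lower bounds follow. □

A weaker lower bound holds when the tolerances are chosen during the run.

**Corollary 3.8.** *Let the spaces be infinite-dimensional. Consider a deterministic method that chooses its tolerances adaptively and has worst-case residual at most $\varepsilon$ on $\mathcal P(\sigma)$. If it never uses more than $k$ products of tolerance below $\vartheta>0$, then*
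$$\min\{\vartheta,\sigma_{k+2}\}\le12(k+1)\varepsilon. \tag{3.16}$$
*For $\kappa\ne1$ and $N(\varepsilon)\ge100$, its worst-case cost therefore satisfies the lower bound of Corollary 3.7.*

*Proof.* Restrict the method to operators with $s_j(A)\le\min\{\vartheta,\sigma_j\}$. Answer requests of tolerance at least $\vartheta$ by zero, and answer the others exactly. This gives a method with $k$ exact products. If $L=\min\{\vartheta,\sigma_{k+2}\}>0$, Lemma 3.5 yields (3.16). If $L=0$, there is nothing to prove.

Let $N=N(\varepsilon)\ge100$. Taking $\vartheta=13\varepsilon$ forces $k\ge1$, which settles $\kappa>1$. Taking $\vartheta=N\varepsilon$ forces $k\ge N/20$, which settles $\kappa<1$. □

Algorithm 1 also applies to composite minimization.

**Corollary 3.9.** *Let $f:\mathcal H_2\to\mathbb R$ be convex and $\varrho$-Lipschitz, and let $s_n(A)\le\delta_p$. Run Algorithm 1 with $\mathcal B=\partial g\times\partial f^*$, and let $(\bar x,\bar w)$ be the mean iterate. Then, for every $x\in\mathcal H_1$,*
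$$g(\bar x)+f(A\bar x)\le g(x)+f(Ax)+\Lambda(\|x\|^2+\varrho^2).$$

*Proof.* Take $w\in\partial f(A\bar x)$, so that $\|w\|\le\varrho$. By (3.5) and convexity,
$$g(\bar x)+\langle A\bar x,w\rangle-f^*(w)\le g(x)+\langle Ax,\bar w\rangle-f^*(\bar w)+\Lambda(\|x\|^2+\|w\|^2).$$
The left side equals $g(\bar x)+f(A\bar x)$. On the right, apply the Fenchel–Young inequality. □

## 4. Examples

The figures in this section are orders of magnitude derived from the theorems. They are not computer experiments.

**Example 4.1.** Let $\sigma_j=1$ for all $j$, so that only $\|A\|\le1$ is assumed. Let $m\ge2$ and $\tau_t=(t/m)^a$ for $t\le m$, where $a>0$. Theorem 3.6 gives
$$E(\tau,\sigma)\asymp\begin{cases}m^{-a},&a<1,\\ m^{-1}\log m,&a=1,\\ m^{-1},&a>1,\end{cases}$$
with constants depending on $a$. For $a=2$, the residual has the same order as with $m$ exact products. Yet the average number of guaranteed binary digits per product is
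$$\frac1m\sum_{t=1}^m\log_2\frac1{\tau_t}=\frac2m\log_2\frac{m^m}{m!}<3.$$

**Example 4.2.** Let $\mathcal H_1=\mathcal H_2=L^2(0,1)$. Suppose that $\|A\|\le1$, $\|(Ax)'\|\le\|x\|$ and $\|(A^*x)'\|\le\|x\|$ for all $x$. Let $P_D$ be the projection onto step functions with $D$ equal pieces. Poincaré's inequality gives
$$\|A-P_DAP_D\|\le1/D,\qquad s_j(A)\le1/j.$$
A product of tolerance $\tau\le1$ can thus be computed with a dense matrix of order $\lceil1/\tau\rceil$. This corresponds to $\kappa=2$, $\sigma_j=1/j$ and $N(\varepsilon)\asymp\varepsilon^{-1/2}$.

| Method | Cost of the products |
|---|---|
| Accelerated projected gradient on one grid | $\varepsilon^{-3}$ |
| Best method on $\mathcal P(\sigma)$ with a single tolerance | $\varepsilon^{-5/2}$ |
| Algorithm 1 with the tolerances of Corollary 3.7 | $\varepsilon^{-2}$ |
| One product of tolerance $\varepsilon$ | $\varepsilon^{-2}$ |

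TABLE 1. Orders of cost at accuracy $\varepsilon$.

The second row follows from Theorem 3.6. A single tolerance must be $O(\varepsilon)$, and of the order of $N(\varepsilon)$ products are then necessary and sufficient.

## 5. Conclusion

We determined the optimal deterministic residual for (1.1) under any prescribed list of tolerances and any bound on the singular values, up to absolute constants in the residual and in the singular value index. The upper bound comes from applying the operator to inertial differences on all dyadic time scales. Restarting with an anchor gives strong convergence to the nearest solution.

The results count only products with $A$ and $A^*$. Projections onto $C$ and $Q$, and the solution of (3.3), are treated as exact and free, and the constants have not been optimized. For tolerances chosen during the run we proved only Corollary 3.8. Whether the full lower bound in (1.3) holds for such methods, or for randomized methods, is not settled here.
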